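# Necessary and Sufficient Conditions for Prediction Consistency of the Forward Iterative Regression and Shrinkage Technique

Claude

*Autonomous unpublished manuscript*

**Abstract**

FIRST is a forward selection method for linear regression with a lasso penalty $\lambda$ at each step and a stopping threshold $\eta$. Luo and Ghosal proposed sufficient conditions for its prediction consistency under subgaussian errors. We determine exactly which tuning sequences make it consistent over all standardized designs, for every error distribution with finite variance. The answer depends only on $\lambda^2/4+\eta$. When $p/n\to\infty$, the critical value of this quantity is $2\sigma_*^2\log(p/n)/n$, where $\sigma_*^2$ is the optimal subgaussian variance proxy, and the critical value itself is admissible. With Gaussian errors, a suitably tuned FIRST is uniformly consistent whenever any estimator is.

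**Keywords:** Boosting; Forward selection; High dimension; Oracle inequality; Phase transition; Prediction consistency

## 1 Introduction and Main Result

When predictors outnumber observations, a sparse linear fit is usually obtained by penalization, as in the LASSO [Tibshirani (1996)], or by a greedy search that changes one coefficient at a time. A greedy search must run long enough to capture the signal and stop before it fits the noise. For $L_2$-boosting with a prescribed number of steps, consistency and rates were obtained by Bühlmann (2006), Bühlmann and van de Geer (2011) and Sancetta (2016). Luo *et al.* (2016) studied a data-driven stopping rule under sparse eigenvalue conditions. Su *et al.* (2026) stopped a continuous boosting flow by the size of the residual correlations, and obtained the LASSO rate assuming a bound on the $\ell_1$-norm of the path.

The forward iterative regression and shrinkage technique (FIRST) of Hwang *et al.* (2009) soft-thresholds each greedy step. Its prediction consistency was studied by Luo and Ghosal (2015). Like the results above, theirs concerns sufficient conditions. Sharp lower limits for a tuning parameter are known for $\ell_0$-penalized least squares [Birgé and Massart (2007)] and for the LASSO [Bellec (2018)] with Gaussian errors, but both methods solve a global minimization problem. Here we give a necessary and sufficient condition for FIRST, with no assumption on the correlations of the predictors or on the path.

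Let $Y=X\beta^0+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix with columns $\psi_1,\dots,\psi_p$ and $p=p_n\ge2$. The errors are i.i.d. from a fixed distribution with mean zero and finite positive variance. Write $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. We assume that

$$\sum_{i=1}^nX_{ij}=0,\qquad \|\psi_j\|_n=1,\qquad j=1,\dots,p,\tag{1}$$

and that, for a given sequence $B_n\ge1$ and a constant $C>0$,

$$\|\beta^0\|_1\le B_n,\qquad \|X\beta^0\|_n^2\le C.\tag{2}$$

An estimator is *uniformly prediction consistent* if $\|X(\hat\beta-\beta^0)\|_n\to0$ in probability for every sequence $(X,\beta^0)$ satisfying (1) and (2). The error distribution will enter through

$$\sigma_*^2=\sup_{u\ne0}\frac{2}{u^2}\log Ee^{u\varepsilon_1}\in(0,\infty].\tag{3}$$

This equals the variance for Gaussian errors, and it is finite exactly for subgaussian errors.

Given $\lambda,\eta\ge0$, not both zero, FIRST starts from $\hat\beta_0=0$. With $r_k=Y-X\hat\beta_k$, step $k$ is as follows.

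(i) Find $d_k=\max_j|\langle r_{k-1},\psi_j\rangle_n|$ and a maximizing index.

(ii) Propose to move that coefficient by $s_k=(d_k-\lambda/2)_+$, with the sign of the inner product.

(iii) Accept the move if it is nonzero and lowers $\|r_{k-1}\|_n^2$ by at least $\eta$. Otherwise return $\hat\beta=\hat\beta_{k-1}$.

If the procedure never stops, which requires $\eta=0$, the iterates converge and $\hat\beta$ is their limit. We use scaled norms throughout, as in the proof of Luo and Ghosal (2015). Put

$$T=T_n=(\lambda_n^2/4+\eta_n)^{1/2}.$$

**Theorem 1.** *FIRST is uniformly prediction consistent if and only if*

$$T_nB_n\to0\tag{4}$$

*and*

$$\frac pn\exp\Big(-\frac{nT_n^2}{2\sigma^2}\Big)\to0\quad\text{for every }0<\sigma<\sigma_*.\tag{5}$$

Condition (5) is void if $p=o(n)$, and it means $nT_n^2\to\infty$ if $p\asymp n$. If $p/n\to\infty$, it means

$$\liminf_{n\to\infty}\frac{n(\lambda_n^2/4+\eta_n)}{2\log(p/n)}\ge\sigma_*^2,$$

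also when $\sigma_*=\infty$. In particular, either tuning parameter may be zero.

Luo and Ghosal (2015) assume subgaussian errors, $B_n=o(\sqrt{n/\log p})$, $\lambda_n=O(\sqrt{\log p/n})$ and $\sqrt{\log p/n}\ll\eta_n\to0$. Then (5) holds, but (4) needs the additional condition $\eta_nB_n^2\to0$, and their statement fails without it. For example, take Gaussian errors, $p=n-1$ orthogonal columns and $\eta_n=n^{-1/4}$, and let $\beta^0$ have $\lfloor\sqrt n\rfloor$ nonzero entries, all equal to $n^{-1/4}$. With probability tending to one, $d_1^2<\eta_n$ and $\hat\beta=0$, so the prediction error tends to one. The step of their proof that fails is the claim that the number of iterations diverges.

With the additional condition, their tuning covers only $B_n=o((n/\log p)^{1/4})$. Theorem 1 covers the range they intended, and in fact the largest possible range.

**Corollary 1.** *Some choice of $(\lambda_n,\eta_n)$ makes FIRST uniformly prediction consistent if and only if*

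$$\zeta_n:=\min\Big\{\frac pn,\ \frac{B_n^2\log(e+p/n)}{n}\Big\}\to0.$$

*If the errors are Gaussian and $\zeta_n\not\to0$, no estimator is uniformly prediction consistent.*

The last assertion is in line with known minimax rates over $\ell_1$-balls [Raskutti *et al.* (2011), Rigollet and Tsybakov (2011)]. We include a short proof that respects (1) and (2).

Sufficiency in Theorem 1 rests on an oracle inequality, which allows dependent errors and a misspecified model.

**Theorem 2.** *Let (1) hold and let $Y=f+\varepsilon$, where $f\in\mathbb R^n$ and $E\exp(v^T\varepsilon)\le\exp(\sigma^2\|v\|_2^2/2)$ for all $v\in\mathbb R^n$. Let $0<\gamma\le1/2$ and $0<\alpha<1$. With probability at least $1-\alpha$, for all $\beta\in\mathbb R^p$,*

$$\begin{aligned}\|X\hat\beta-f\|_n^2\le\frac K\gamma\Big[&\frac{\|f-X\beta\|_n^2}{\gamma}+\|X\beta\|_n\sqrt{T\|\beta\|_1}+T\|\beta\|_1\\&+\frac{\sigma^2}{n}\Big\{\frac p{\sqrt\gamma}\,e^{-(1-\gamma)nT^2/(2\sigma^2)}+\log\frac1\alpha\Big\}\Big],\end{aligned}\tag{6}$$

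*where $K$ is an absolute constant.*

For $T^2=4\sigma^2\log p/n$, under (2) and (4), this gives a squared error of order $(B_n^2\log p/n)^{1/4}$. The exponent is the one found by Sancetta (2016) for $L_2$-boosting with a suitably chosen number of steps, and we do not claim that it is optimal. What matters for Theorem 1 is that (6) remains informative arbitrarily close to the critical threshold.

All three results also hold for $L_2$-boosting with any step length in $(0,1]$, stopped as soon as $d_k<T$. They hold as well for the LASSO with penalty $2T\|\beta\|_1$; see the remark at the end of Section 2.

## 2 Proof of the Result

The main idea is that each accepted step lowers the loss by at least its cost under a hard-thresholding penalty at level $T$. This lets us control the noise by a best subset criterion, even when many of the correlations $|\langle\varepsilon,\psi_j\rangle_n|$ exceed $T$. We prove Theorem 2 first, then Theorem 1 and the corollary.

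Let $m\le\infty$ be the number of accepted steps. The improvement offered at step $k$ is $(d_k^2-\lambda^2/4)_+$. Hence every accepted step satisfies

$$d_k\ge T,\qquad 0<s_k\le d_k,\qquad \|r_{k-1}\|_n^2-\|r_k\|_n^2=s_k(2d_k-s_k)\ge s_kd_k.\tag{7}$$

Thus $\sum_ks_k\le\|Y\|_n^2/T$ and the iterates converge. Moreover,

$$T\|\hat\beta\|_1\le\|Y\|_n^2-\|Y-X\hat\beta\|_n^2,\qquad \max_j|\langle Y-X\hat\beta,\psi_j\rangle_n|\le T.\tag{8}$$

The second inequality is the stopping rule if $m<\infty$. If $m=\infty$, it follows from $d_k-T=s_k\to0$. Apart from the greedy choice of direction, we use only (7) and (8). These also hold for the stopped version of $L_2$-boosting.

### A deterministic bound

Let $\rho(x)=T^2-(T-|x|)_+^2$, and for a vector let $\rho(v)=\sum_j\rho(v_j)$. The function $\rho$ is concave and nondecreasing on $[0,\infty)$ and vanishes at zero. It is therefore subadditive, and $\rho(x)\le2T|x|$. Considering $s_k\le T$ and $s_k>T$ separately in (7), we get

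$$\|r_{k-1}\|_n^2-\|r_k\|_n^2\ge\rho(s_k).\tag{9}$$

Let $P_S$ be the orthogonal projection onto the span of $\{\psi_j:j\in S\}$, and define

$$\Omega(z)=\max_{S\subset\{1,\dots,p\}}\{\|P_Sz\|_n^2-T^2|S|\}\ge0.$$

The next lemma expresses the known relation between the hard-thresholding and $\ell_0$ penalties; see Zheng *et al.* (2014) and Soubies *et al.* (2015). She (2016) used this relation to bound stochastic terms in oracle inequalities.

**Lemma 1.** *For all $z\in\mathbb R^n$ and $v\in\mathbb R^p$, $\;2\langle z,Xv\rangle_n\le\|Xv\|_n^2+\rho(v)+\Omega(z)$.*

*Proof.* Since $\|\psi_j\|_n=1$, the function $2\langle z,Xv\rangle_n-\|Xv\|_n^2-\rho(v)$ is affine in $v_j$ on each of $[-T,0]$ and $[0,T]$. We can therefore move the coordinates with $0<|v_j|<T$, one at a time, to $0$ or $\pm T$ without decreasing it. If $S$ is the support of the resulting vector, its penalty is $T^2|S|$. The function is then at most $\|P_Sz\|_n^2-T^2|S|$. ∎

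**Lemma 2.** *Let $\beta\in\mathbb R^p$, $0<\delta<1$, $z=Y-X\beta$ and $\omega=\Omega(z/(1-\delta))^{1/2}$. Then*

$$\|X(\hat\beta-\beta)\|_n^2\le\frac{12}{\delta}\Big\{\|X\beta\|_n\sqrt{T\|\beta\|_1}+T\|\beta\|_1+\omega^2\Big\}.$$

*Proof.* Lemma 1, applied to $z/(1-\delta)$ and $\pm v$, gives

$$2|\langle z,Xv\rangle_n|\le(1-\delta)\{\|Xv\|_n^2+\rho(v)+\omega^2\}.\tag{10}$$

Replace $v$ by $cv$, use $\rho(cv)\le2Tc\|v\|_1$, divide by $c$ and minimize over $c>0$. This yields

$$|\langle z,Xv\rangle_n|\le T\|v\|_1+\omega\|Xv\|_n.\tag{11}$$

Suppose that $r=z+Xv$, $\|v\|_1\le b$ and $\max_j|\langle r,\psi_j\rangle_n|\le d$. By (11), both $\|Xv\|_n^2=\langle r-z,Xv\rangle_n$ and $\|r\|_n^2-\|z\|_n^2=\langle r+z,Xv\rangle_n$ are at most $(d+T)b+\omega\|Xv\|_n$. The first bound gives $\|Xv\|_n\le\sqrt{(d+T)b}+\omega$. The second then gives

$$\|r\|_n^2-\|z\|_n^2\le\big(\sqrt{(d+T)b}+\omega\big)^2.\tag{12}$$

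As in DeVore and Temlyakov (1996), we compare the loss with the length of the path. Fix $B>\|\beta\|_1$, and put $b_k=B+\sum_{i\le k}s_i$ and $\bar b=B+\sum_{i\le m}s_i$. Then $\|\beta-\hat\beta_k\|_1\le b_k$. Let $D$ and $Q$ be the continuous functions on $[B,\bar b]$ that are linear between consecutive $b_k$ and satisfy

$$D(b_k)=\|r_k\|_n^2-\|z\|_n^2,\qquad Q(b_k)=2TB+\sum_{i\le k}\rho(s_i).$$

Then $Q(b)\le2Tb$. By (9), both $D$ and $D+Q$ are nonincreasing. By (11),

$$D(B)\le A:=(\|X\beta\|_n+\omega)^2+2TB.$$

On $(b_{k-1},b_k)$ we have $D'\le-d_k$ by (7), and $D(b)\le D(b_{k-1})\le(\sqrt{(d_k+T)b}+\omega)^2$ by (12). The set where $D>4\omega^2$ is an initial interval, possibly empty. On this interval write $x=\sqrt D$ and $V=(x-2\omega)^2$. Away from the knots,

$$D'\le T-\frac{(x-\omega)^2}{b}\le T-\frac{x(x-2\omega)}{b},\qquad V'=\Big(1-\frac{2\omega}x\Big)D'\le T-\frac Vb.$$

Hence $(bV)'\le Tb$, and integration gives $V(b)\le AB/b+Tb/2$. Since $x^2\le2V+8\omega^2$,

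$$D(b)\le2AB/b+Tb+8\omega^2.\tag{13}$$

This bound is trivial where $D\le4\omega^2$, so it holds on all of $[B,\bar b]$.

Let $R=\sqrt{ABT}$ and $b_*=R/T$, and note that $b_*>B$. If $\bar b\ge b_*$, monotonicity and (13) give

$$(D+Q)(\bar b)\le(D+Q)(b_*)\le5R+8\omega^2.$$

If $\bar b<b_*$, then (8) and (12) give $D(\bar b)\le4R+2\omega^2$, while $Q(\bar b)\le2R$. In both cases $(D+Q)(\bar b)\le6R+8\omega^2$.

Now let $v=\beta-\hat\beta$. Subadditivity gives $\rho(v)\le Q(\bar b)$. By (10),

$$(D+Q)(\bar b)\ge\|Xv\|_n^2+2\langle z,Xv\rangle_n+\rho(v)\ge\delta\|Xv\|_n^2-\omega^2.\tag{14}$$

Therefore $\delta\|Xv\|_n^2\le6R+9\omega^2$. To finish, use $R\le\|X\beta\|_n\sqrt{TB}+2TB+\omega^2/2$ and let $B\downarrow\|\beta\|_1$. ∎

### Proof of Theorem 2

We prove a slightly more general statement, which is needed below. Suppose that $Y=f+\xi$, where $f$ may be random, and that for some real random variable $H$,

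$$E\exp(v^T\xi-H)\le\exp(\sigma^2\|v\|_2^2/2)\quad\text{for all }v\in\mathbb R^n.\tag{15}$$

We show that (6) then holds with $\log(1/\alpha)+H_+$ in place of $\log(1/\alpha)$. Theorem 2 is the case $H=0$.

Put $\delta=\gamma/4$, $\theta=1-\delta$, $\xi'=\theta^{-3/2}\xi$ and $\tau=\theta^{-3/2}\sigma$. Write $z=Y-X\beta=\xi+w$, with $w=f-X\beta$. Convexity gives $\|P_Sz\|_n^2\le\|P_S\xi\|_n^2/\theta+\|w\|_n^2/\delta$, so

$$\Omega(z/\theta)\le\Omega(\xi')+\|w\|_n^2/(\delta\theta^2).\tag{16}$$

We use Gaussian linearization, as in Hsu *et al.* (2012). If $g$ is an independent standard normal vector, then (15) implies

$$E\exp\Big(\frac{\theta\|P_S\xi'\|_2^2}{2\tau^2}-H\Big)=E\exp\Big(\frac{\sqrt\theta}{\tau}g^TP_S\xi'-H\Big)\le Ee^{\theta\|P_Sg\|_2^2/2}\le\delta^{-|S|/2}.$$

Bounding the maximum over $S$ by a sum gives

$$E\exp\Big(\frac{\theta n\Omega(\xi')}{2\tau^2}-H\Big)\le\Big(1+\delta^{-1/2}e^{-\theta nT^2/(2\tau^2)}\Big)^p.$$

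By Markov's inequality, with probability at least $1-\alpha$,

$$\Omega(\xi')\le\frac{2\sigma^2}{n\theta^4}\Big\{\frac p{\sqrt\delta}\,e^{-\theta^4nT^2/(2\sigma^2)}+H+\log\frac1\alpha\Big\}.$$

This event does not depend on $\beta$, and $\theta^4\ge1-\gamma\ge1/2$. The claim follows from (16), Lemma 2 and the inequality $\|X\hat\beta-f\|_n^2\le2\|X(\hat\beta-\beta)\|_n^2+2\|w\|_n^2$. ∎

### Sufficiency in Theorem 1

Theorem 2 requires a margin $\gamma$ above the critical threshold. The next lemma creates that margin. It lowers the variance proxy strictly below $\sigma_*^2$, at a cost that is arbitrarily small relative to the reduction.

**Lemma 3.** *Let $\sigma_*<\infty$. For every $\kappa>0$ there are $\gamma\in(0,1/8]$ and a polynomial $h$ with $Eh(\varepsilon_1)=0$ such that*

$$\log E\exp\{u\varepsilon_1-h(\varepsilon_1)\}\le(1-2\gamma)\sigma_*^2u^2/2+\gamma\kappa\quad\text{for all }u\in\mathbb R.$$

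*Proof.* By scaling, assume that $\sigma_*=1$. Let $\Lambda(u)=\log Ee^{u\varepsilon_1}$ and $G(u)=u^2/2-\Lambda(u)\ge0$. We first find a monic quadratic $q$ such that $\mu(u)=e^{-\Lambda(u)}E[q(\varepsilon_1)e^{u\varepsilon_1}]$ satisfies

$$\mu(0)=0,\qquad \mu(u)>0\ \text{ whenever }u\ne0\text{ and }G(u)=0.\tag{17}$$

With $m_j=E\varepsilon_1^j$, let $q_0(x)=x^2-(m_3/m_2)x-m_2$. It has roots $x_1<0<x_2$, and $q_0(\varepsilon_1)$ is orthogonal to $1$ and $\varepsilon_1$. For $u\ne0$, let $l$ be the affine function that agrees with $e^{ux}$ at $x_1$ and $x_2$. By strict convexity, $q_0(x)(e^{ux}-l(x))>0$ for $x\notin\{x_1,x_2\}$. Thus $q=q_0$ satisfies (17), unless $\varepsilon_1\in\{x_1,x_2\}$ almost surely.

In that exceptional case, $\Lambda''(u)=(x_2-x_1)^2\pi(u)(1-\pi(u))$, where the tilted probability $\pi(u)$ of $x_2$ is strictly increasing. Hence $G''$ has at most two zeros. Three zeros of the nonnegative function $G$ would give five zeros of $G'$ and four of $G''$. So $G$ has at most one zero $u_0\ne0$. If there is none, take $q=q_0$. Otherwise take $q(x)=q_0(x)+u_0x$, for which $\mu(u_0)=u_0\Lambda'(u_0)>0$. This proves (17).

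We shall take $h=\theta q$ and $\gamma=c\theta$, with $0<\theta\le1$ and $0<c\le1/8$. Writing $\Lambda_\theta(u)=\log Ee^{u\varepsilon_1-\theta q(\varepsilon_1)}$, we need

$$\Lambda_\theta(u)\le u^2/2+c\theta(\kappa-u^2).\tag{18}$$

Choose $C_0>0$ with $q(x)\ge x^2/2-C_0$ for all $x$. From

$$ux-\frac{\theta x^2}2\le\frac{ux}{1+\theta}+\frac{\theta u^2}{2(1+\theta)^2}$$

we obtain

$$\Lambda_\theta(u)\le\frac{u^2}{2(1+\theta)}+\theta C_0\le\frac{u^2}2-\frac{\theta u^2}4+\theta C_0.$$

This proves (18) outside the compact interval $U=\{u:u^2\le8C_0\}$.

For $y\ge-C_0$ we have $e^{-y}\le1-y+e^{C_0}y^2/2$. Hence $\Lambda_\theta\le\Lambda-\theta\mu+C_1\theta^2$ on $U$, with $C_1$ independent of $\theta$. It remains to ensure that

$$G(u)+\theta\{W(u)-C_1\theta\}\ge0\ \text{ on }U,\qquad\text{where }W(u)=\mu(u)+c(\kappa-u^2).$$

At zeros of $G$ with $u^2<\kappa$, (17) gives $W>0$ for every $c>0$. The remaining zeros in $U$ form a compact set on which $\mu>0$, so $W>0$ there for small $c$. Fix such a $c$. Then $W$ has a positive lower bound on an open neighborhood of the zeros of $G$ in $U$, and $G$ has a positive lower bound on the rest of $U$. Since $W$ is bounded on $U$, every sufficiently small $\theta$ works. ∎

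Assume (4) and (5), and take any sequence $(X,\beta^0)$ satisfying (1) and (2). We apply (6) with $\beta=\beta^0$. The terms involving $T\|\beta^0\|_1$ tend to zero by (2) and (4).

First let $\sigma_*<\infty$. Fix $\kappa>0$ and take $\gamma$ and $h$ from Lemma 3. By independence, (15) holds with

$$\xi=\varepsilon,\qquad \sigma^2=(1-2\gamma)\sigma_*^2,\qquad H=\sum_{i=1}^nh(\varepsilon_i)+n\gamma\kappa.$$

Since $\sigma^2/(1-\gamma)<\sigma_*^2$, the term of (6) containing $p$ tends to zero by (5). Also $H/n\to\gamma\kappa$ in probability. Hence, on an event of probability at least $1-\alpha$,

$$\|X(\hat\beta-\beta^0)\|_n^2\le K\sigma_*^2\kappa+o_P(1).$$

As $\kappa$ and $\alpha$ are arbitrary, consistency follows.

Now let $\sigma_*=\infty$. Fix $M>0$, let $\xi_i$ be $\varepsilon_i1\{|\varepsilon_i|\le M\}$ minus its mean, and put $f=X\beta^0+\varepsilon-\xi$. By Hoeffding's lemma, (15) holds with $\sigma=M$ and $H=0$. Moreover, $\|f-X\beta^0\|_n^2$ converges in probability to $v_M=\operatorname{Var}(\varepsilon_11\{|\varepsilon_1|>M\})$. Apply (6) with $\gamma=1/2$, and (5) with $\sigma^2=2M^2$. On an event of probability at least $1-\alpha$,

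$$\|X(\hat\beta-\beta^0)\|_n^2\le(8K+2)v_M+o_P(1).$$

Since $v_M\to0$ as $M\to\infty$, consistency follows again. ∎

### Necessity in Theorem 1

A construction with fewer than $p$ columns is always completed by repeating a column.

Suppose that (4) fails, so $TB_n\ge c>0$ along a subsequence. Let $a=\min(1,\sqrt C,\sqrt c/2)$, and let $u,v$ be centered vectors that are orthonormal for $\langle\cdot,\cdot\rangle_n$. Take

$$\psi_{1},\psi_2=(1-a^2/B_n^2)^{1/2}u\pm(a/B_n)v,\qquad\beta^0=(B_n/2,-B_n/2,0,\dots,0)^T.$$

Then $X\beta^0=av$, and (1) and (2) hold. The fit lies in the span of $u$ and $v$, so (8) gives

$$T\|\hat\beta\|_1\le\langle Y,u\rangle_n^2+\langle Y,v\rangle_n^2=a^2+o_P(1).$$

With probability tending to one, $\langle X\hat\beta,v\rangle_n\le a\|\hat\beta\|_1/B_n\le2a^3/c\le a/2$. On this event $\|X(\hat\beta-\beta^0)\|_n\ge a/2$.

Next suppose that (4) holds and (5) fails. Put $t=\sqrt n\,T$, so that $t^2=o(n)$. For some $\sigma<\sigma_*$ and $c>0$, along a subsequence,

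$$p/n\ge c\,e^{t^2/(2\sigma^2)}.\tag{19}$$

Passing to a further subsequence, we may assume that $t$ is bounded or that $t\to\infty$. Take $\beta^0=0$. If $\sqrt n\,v_1,\sqrt n\,v_2,\dots$ are mutually orthogonal columns of $X$, possibly chosen in a way that depends on $\varepsilon$, then (8) and Bessel's inequality give

$$\|X\hat\beta\|_n^2\ge\frac1n\sum_i(|v_i^T\varepsilon|-t)_+^2.\tag{20}$$

*Case 1: $t\le t_0$.* Let $v$ have $k$ entries $(2k)^{-1/2}$, $k$ entries $-(2k)^{-1/2}$, and zeros elsewhere. By the central limit theorem, we can fix $k$ with $P(|v^T\varepsilon|\ge t_0+1)>0$. Use $\min(p,\lfloor n/(2k)\rfloor)$ columns of the form $\sqrt n\,v$ with disjoint supports. By (19), their number is at least a constant multiple of $n$. By the law of large numbers, the right side of (20) exceeds a positive constant with probability tending to one.

*Case 2: $t\to\infty$.* We first construct fixed integers $\ell$ and $M\ge2$ and centered Euclidean unit vectors $w_1,\dots,w_M\in\mathbb R^\ell$ such that

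$$\bar m:=E\max_{i\le M}w_i^T(\varepsilon_1,\dots,\varepsilon_\ell)^T>\sqrt{2\sigma^2\log M}.\tag{21}$$

Let $\Lambda(u)=\log Ee^{u\varepsilon_1}\in[0,\infty]$ and $I(x)=\sup_u\{ux-\Lambda(u)\}$. The function $\Lambda$ is proper, convex and lower semicontinuous, so it is the convex conjugate of $I$. If $I(x)\ge x^2/(2\sigma^2)$ for all $x$, then $\Lambda(u)\le\sigma^2u^2/2$ for all $u$, contradicting $\sigma<\sigma_*$. Hence $I(x)<x^2/(2\sigma^2)$ for some $x\ne0$. We may assume $x>0$, since otherwise we can work with $-\varepsilon$ and negate the resulting vectors. Choose $J>I(x)$ and $0<y<x$ with $y^2>2\sigma^2J$.

Cramér's lower bound, which needs no exponential moments [Dembo and Zeitouni (1998), Theorem 2.2.3], gives

$$\liminf_{k\to\infty}k^{-1}\log P(\varepsilon_1+\dots+\varepsilon_k>ky)\ge-\inf_{x'>y}I(x')>-J.$$

Let $M=\lceil e^{kJ}\rceil$ and $\ell=k^2+Mk$. Partition $\{1,\dots,\ell\}$ into a set $A_0$ of size $k^2$ and sets $A_1,\dots,A_M$ of size $k$. Let $Z_i$ be the sum of the errors over $A_i$. By independence, $P(\max_{1\le i\le M}Z_i>ky)\to1$ as $k\to\infty$. The negative part of this maximum has mean at most $E|Z_1|=O(\sqrt k)$. Thus $E\max_{1\le i\le M}Z_i\ge ky(1-o(1))$. The vectors

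$$w_i=(k+1)^{-1/2}(1_{A_i}-k^{-1}1_{A_0}),\qquad i=1,\dots,M,$$

are centered and have unit length. Since $EZ_0=0$, they give $\bar m\ge\sqrt k\,y(1-o(1))$, whereas $\log M=kJ+o(1)$. So (21) holds for a large $k$, which we now fix.

Choose $\nu$ with $\sqrt{2\sigma^2\log M}<\nu<\bar m$, and put $N=\lfloor t^2/\nu^2\rfloor$. Then $N\to\infty$ and $N=o(n)$. Form $\lfloor n/(N\ell)\rfloor$ disjoint blocks of $N\ell$ observations. On each block place all $M^N$ concatenated unit vectors

$$v=N^{-1/2}(w_{i_1}^T,\dots,w_{i_N}^T)^T,$$

extended by zeros, and use the vectors $\sqrt n\,v$ as columns. They satisfy (1). Their number is at most $n\exp(t^2\nu^{-2}\log M)$, which is at most $p$ for large $n$ by (19).

Within a block, the maximum of $v^T\varepsilon$ is $N^{-1/2}$ times a sum of $N$ independent copies of the maximum in (21). It therefore equals $t(\bar m/\nu+o_P(1))$. Let $\delta=(\bar m/\nu-1)/2>0$. By Markov's inequality, with probability tending to one this maximum exceeds $(1+\delta)t$ in at least half of the blocks. Apply (20) with the maximizing vector of each block. On this event, for large $n$,

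$$\|X\hat\beta\|_n^2\ge\frac1n\cdot\frac n{4N\ell}\,\delta^2t^2\ge\frac{\delta^2\nu^2}{4\ell}.$$

The right side is a positive constant, so FIRST is inconsistent. This proves Theorem 1. ∎

### Proof of Corollary 1

Let $L=\log(e+p/n)\ge1$. If $\zeta_n\to0$, choose $T=\zeta_n^{1/4}/B_n$, so that (4) holds. When $\zeta_n=p/n$, the expression in (5) is at most $\zeta_n$. Otherwise $nT^2=L\zeta_n^{-1/2}$, and the expression is at most $\exp\{L(1-\zeta_n^{-1/2}/(2\sigma^2))\}$. Hence (5) holds.

Conversely, let $\zeta_n\ge c>0$ along a subsequence. There (4) forces $nT^2=o(L)$. The expression in (5) is then eventually at least $(p/n)e^{-L}\ge c/(e+c)$, so no tuning is consistent.

For the last assertion, stay on this subsequence and let the errors be $N(0,\sigma^2)$. Put

$$c_1=2(1+e/c),\quad N=\min(n,\lfloor L\rfloor+3),\quad M=2^{N-2},\quad k=\max(1,\lfloor n/(c_1N)\rfloor).$$

For large $n$ we have $N\ge4$ and $M\le2e^L\le c_1p/n$. It follows that

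$$kN\le n,\qquad kM\le p,\qquad n/(2c_1N)\le k\le B_n^2\max(1,1/c).$$

By a volume argument, the unit ball of $\mathbb R^{N-2}$ contains $M$ points at mutual distance at least $1/2$. Lifting them to a hemisphere gives $M$ centered unit vectors in $\mathbb R^N$ with at least the same separation. Place these vectors, multiplied by $\sqrt n$, as columns on each of $k$ disjoint blocks of $N$ observations.

Choose one column in each block, uniformly and independently, and give it the coefficient $a/\sqrt k$. Condition (2) holds if $a^2\le\min(1,c,C)$. Within a block, the Kullback–Leibler divergence between any two choices is at most $2na^2/(k\sigma^2)\le4c_1a^2N/\sigma^2$. For a small fixed $a>0$, this is at most $(\log M)/4$.

The blocks are independent, so by Fano's inequality any rule misidentifies the column of a given block with probability at least $1-1/4-\log2/\log M\ge1/4$. Hence, with probability at least $1/8$, it errs on at least $k/8$ blocks. Given an estimator, apply this to the rule that selects the nearest candidate mean in each block. Each error contributes at least $a^2/(16k)$ to the squared prediction error. Thus for some admissible $\beta^0$, the squared error is at least $a^2/128$ with probability at least $1/8$. ∎

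**Remark.** Let $\hat\beta$ instead minimize $\|Y-X\beta\|_n^2+2T\|\beta\|_1$. It satisfies (8), which is all that the necessity proof uses. Comparing the objective at $\hat\beta$ and at $\beta$ bounds the middle expression in (14) by $4T\|\beta\|_1$, so Lemma 2 holds as well. FIRST and the LASSO are therefore uniformly prediction consistent for exactly the same sequences $T_n$.

## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, **138**, 33–73.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Annals of Statistics*, **34**, 559–583.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data: Methods, Theory and Applications*. Springer.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

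DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, **5**, 173–187.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, **17**, no. 52.

Hwang, W. Y., Zhang, H. H. and Ghosal, S. (2009). FIRST: Combining forward iterative selection and shrinkage in high dimensional sparse linear regression. *Statistics and Its Interface*, **2**, 341–348.

Luo, S. and Ghosal, S. (2015). Prediction consistency of forward iterated regression and selection technique. *Statistics & Probability Letters*, **107**, 79–83.

Luo, Y., Spindler, M. and Kück, J. (2016). High-dimensional $L_2$Boosting: Rate of convergence. arXiv:1602.08927.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, **57**, 6976–6994.

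Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Annals of Statistics*, **39**, 731–771.

Sancetta, A. (2016). Greedy algorithms for prediction. *Bernoulli*, **22**, 1227–1277.

She, Y. (2016). On the finite-sample analysis of Θ-estimators. *Electronic Journal of Statistics*, **10**, 1874–1895.

Soubies, E., Blanc-Féraud, L. and Aubert, G. (2015). A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, **8**, 1607–1639.

Su, Y., Li, J. and Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, **58**, 267–288.

Zheng, Z., Fan, Y. and Lv, J. (2014). High dimensional thresholded regression and shrinkage effect. *Journal of the Royal Statistical Society, Series B*, **76**, 627–649.
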